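# Quantizing Matrices at the Information-Theoretic Limit in Spectral Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits are needed to store a matrix to a given error in spectral norm. For a large square Gaussian matrix, relative error $\delta$ costs exactly $\log_2\frac1\delta-\frac14\log_2 e$ bits per entry when $\delta\le\frac{\sqrt3-1}{2}$, and strictly more when $\delta$ is larger. The formula therefore covers all budgets above 1.09 bits per entry, and we attain it in polynomial time.

For worst-case matrices, we give a deterministic single-pass rounding procedure whose error bound does not depend on the dimension. On every system of grids, its guarantee is exactly the best possible for a deterministic online algorithm. It also yields an $O(n^3)$ time code whose excess over the minimum number of bits per entry vanishes at high accuracy.

## 1 Introduction

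Large matrices are routinely stored with a few bits per entry. When the stored matrix replaces the original in an eigenvector computation, the relevant error is the spectral norm of the difference. This norm bounds the change in every eigenvalue and in every product with a unit vector.

Achlioptas and McSherry [AM01] observed that independent random rounding makes this error small. Arora, Hazan and Kale [AHK06] gave a single-pass procedure that sparsifies and quantizes together: it rounds the small entries at random to multiples of $\epsilon/\sqrt n$ and incurs error $O(\epsilon)$. Later work concentrated on the number of non-zero entries (see [BKKS21]). That work does not determine how many *bits* are necessary, or whether independent errors are the right goal.

For the Frobenius norm, Shannon's rate-distortion theory [Sha59] answers these questions. Ordentlich and Polyanskiy [OP24, OP26] extended that theory to matrix products. These results concern quadratic error measures. The spectral norm couples all the entries, and we know of no previous exact result for Gaussian matrices under it.

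We find the limit for the spectral norm and show that independent errors fall short of it. An optimal error matrix must look like a uniform point of the spectral norm ball. Whether a Gaussian matrix can be split into a codeword and such an error is a deconvolution problem in free probability, which we solve exactly. We also show how to shape the error of an arbitrary matrix, by feeding each rounding error into the entries that follow.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. Throughout, $N=n^2$ and $\log=\log_2$. Running times count arithmetic operations on reals.

Let $K=\{X\in\mathbb R^{n\times n}:\|X\|\le1\}$. Saint Raymond [SR84] proved that
$$\operatorname{Vol}(K)^{1/N}=\frac{\kappa+o(1)}{\sqrt n},\qquad \kappa=e^{3/4}\sqrt{\pi/2}.\tag{1}$$
The Frobenius ball of radius $\sqrt n$ satisfies the same formula with $\sqrt{2\pi e}$ in place of $\kappa$. So the ratio of its volume to that of $DK$ is $2^{(R_0(D)+o(1))N}$, where
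$$R_0(D)=\log\frac2D-\frac14\log e.$$

Let $s_1(X)\ge\dots\ge s_n(X)$ be the singular values of $X$, and let $\mu_X$ be the uniform distribution on the $2n$ numbers $\pm s_i(X)$. Let $W$ be the 1-Wasserstein distance. By Mirsky's inequality,
$$W(\mu_X,\mu_Y)=\frac1n\sum_i|s_i(X)-s_i(Y)|\le\frac{\|X-Y\|_*}{n}\le\frac{\|X-Y\|_F}{\sqrt n}.\tag{2}$$

For a compactly supported probability measure $\mu$, put $G_\mu(z)=\int\frac{d\mu(x)}{z-x}$. The *free convolution* is defined by
$$G^{-1}_{\mu\boxplus\nu}(w)=G_\mu^{-1}(w)+G_\nu^{-1}(w)-1/w$$
for small $w$. It is $W$-continuous on measures supported in a fixed interval. The semicircle law $\mathrm{sc}$ on $[-2,2]$ has $G^{-1}(w)=w+1/w$. The arcsine law $\mathrm{arc}_D$ on $[-D,D]$ has $G^{-1}(w)=\sqrt{1+D^2w^2}/w$.

The proof of Theorem 1 uses four standard facts. Limits of random quantities are in probability.

**Fact 1** [BS10]. If $A$ has i.i.d. entries from a fixed law with mean 0 and variance 1, then $W(\mu_{A/\sqrt n},\mathrm{sc})\to0$ and $\|A\|_F/n\to1$. For Gaussian entries, $\|A\|/\sqrt n\to2$.

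**Fact 2** [Col05, Mec19]. A uniform point $U$ of $K$ is distributed as the $n\times n$ corner of a Haar matrix in $SO(2n+1)$. Hence $\mathbb E\|U\|_F^2\le n/2$ and $\mu_{DU}\to\mathrm{arc}_D$. A function of $U$ that is 1-Lipschitz in $\|\cdot\|_F$ deviates from its median by $t$ with probability at most $2e^{-cnt^2}$, for an absolute constant $c>0$.

**Fact 3** [HL00, CS06]. Let $B$ and $E$ be independent and uniformly bounded in norm, with the law of $E$ invariant under left and right orthogonal multiplication. If $\mu_B\to\nu$ and $\mu_E\to\nu'$, then $\mu_{B+E}\to\nu\boxplus\nu'$.

**Fact 4** [HP00, Chapter 5]. Let $V$ be even and continuous, with at least linear growth. Let $I$ be $\mathbb R$ or a compact interval centered at 0. Give $(I\cap[0,\infty))^n$ the density $Z_n^{-1}\prod_{i<j}|s_i^2-s_j^2|\,e^{-n\sum_iV(s_i)}$. Then the uniform distribution on the $\pm s_i$ converges weakly to the unique minimizer of
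$$\int V\,d\mu-\iint\ln|x-y|\,d\mu(x)\,d\mu(y)$$
over probability measures on $I$, and $-N^{-1}\ln Z_n$ converges to the minimum. A compactly supported $\nu$ is the minimizer if $V(x)-2\int\ln|x-y|\,d\nu(y)$ is non-negative on $I$ and zero on the support of $\nu$.

## 3 Algorithm and Comparison of Results

Let $A$ be an $n\times n$ matrix of independent standard Gaussians. Define $R(D)$ as the infimum of all $R$ for which there are sets of at most $2^{RN}$ matrices that, with probability $1-o(1)$, contain some $B$ with $\|A-B\|\le D\sqrt n$. This corresponds to relative error $D/2$.

**Theorem 1** *Fix $D,\eta>0$.*

1. *If $D\le\sqrt3-1$ then $R(D)=R_0(D)$. If $D>\sqrt3-1$ then $R(D)>R_0(D)$.*
2. *If $D\le\sqrt3-1$, there are a polynomial-time encoder and decoder, sharing random bits, that use at most $(R_0(D)+\eta)N$ bits and have error at most $D\sqrt n$ with probability $1-o(1)$. They work for i.i.d. entries from any fixed law with mean 0 and variance 1.*
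3. *For every $D$, the same guarantee can be achieved for each matrix with $\|A\|_F\le n$, at an extra cost of $\frac12\log(1+D^2/2)$ bits per entry.*

The degree of the polynomial in Theorem 1 depends on $\eta$. Our fast algorithm is the procedure ROUND in Figure 1. It takes an $m\times n$ matrix $A$, an error bound $r$, and a closed set of allowed values for each entry. We call $t_{ij}$ the *targets*, $\rho_{ij}$ the *residuals*, and $a_i,b_j$ the *slacks*.

> **Procedure** ROUND$(A,r)$
>
> set $a_i=r$ and $p_i=e_i\in\mathbb R^m$ for $i\in[m]$
>
> set $b_j=r$ and $q_j=0\in\mathbb R^m$ for $j\in[n]$
>
> **for each** position $(i,j)$, row by row, **do**
>
> 1. $t_{ij}=A_{ij}+\sum_{k<i}p_i(k)\,(A_{kj}-B_{kj})$
> 2. $B_{ij}=$ an allowed value nearest to $t_{ij}$
> 3. $\rho_{ij}=t_{ij}-B_{ij}$; **if** $\rho_{ij}^2\ge a_ib_j$ **then** abort
> 4. $(p_i,q_j,a_i,b_j)\leftarrow\Big(p_i-\frac{\rho_{ij}}{b_j}q_j,\ \ q_j-\frac{\rho_{ij}}{a_i}p_i,\ \ a_i-\frac{\rho_{ij}^2}{b_j},\ \ b_j-\frac{\rho_{ij}^2}{a_i}\Big)$
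>
> **return** $B$

Figure 1: Procedure ROUND

The procedure reads each entry once and takes $O(m^2n)$ time. Call an array $\rho$ *$r$-admissible* if there are positive numbers $\alpha_{ij}$ ($i\le m$, $j\le n+1$) and $\beta_{ij}$ ($i\le m+1$, $j\le n$) with
$$\alpha_{ij}+\sum_{l<j}\frac{\rho_{il}^2}{\beta_{il}}\le r,\qquad \beta_{ij}+\sum_{k<i}\frac{\rho_{kj}^2}{\alpha_{kj}}\le r.\tag{3}$$
Let $r^*(\rho)$ be the infimum of such $r$.

**Theorem 2** *Suppose every real number is within $\delta_{ij}>0$ of an allowed value for position $(i,j)$. Let $\sigma_1$ and $\sigma_2$ be the largest Euclidean norms of a row and of a column of $\delta$, respectively.*

1. *For every $A$, ROUND$(A,r)$ returns $B$ with $\|A-B\|<r$ whenever $r>r^*(\delta)$. This also holds for $r=\sigma_1+\sigma_2$, and for $r=0.9\sqrt n$ when an $n\times n$ matrix is rounded to integers.*
2. *If the allowed values are the grids $2\delta_{ij}\mathbb Z$, then every deterministic algorithm that fixes $B_{ij}$ before reading later entries has worst-case error at least $r^*(\delta)$.*

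**Corollary 1** *Suppose every real $t$ is within $u|t|$ of an allowed value, where $0<u<1/3$. (This describes floating point with unbounded exponent.) Let $L>0$ bound the Euclidean norms of the rows and columns of $A$. Then ROUND achieves error less than $r=2uL/(1-3u)$.*

One can always take $L=\|A\|$. If step 2 rounds a few entries at a time, the procedure becomes optimal in bits as well.

**Theorem 3** *For every $\eta>0$ there is a $C$ such that the following holds for $n\ge C$ and $M\ge C\epsilon/\sqrt n$. Every $n\times n$ matrix with entries in $[-M,M]$ can be encoded, in expected time $O_\eta(n^3)$, using at most*
$$\Big(\log\frac{2M\sqrt n}{\kappa\,\epsilon}+\eta\Big)N$$
*bits. The decoder is deterministic and always has error at most $\epsilon$. No code achieves this with $-\eta$ in place of $\eta$. The same two bounds hold, with a polynomial-time encoder, for the matrices with $\sum_{ij}|A_{ij}|\le S$, taking $M=eS/N$.*

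We now compare these results with earlier ones. Independent rounding to a grid of step $\tau$, the method of [AM01, AHK06], has error $(1+o(1))\tau\sqrt n$ on grid midpoints. Subtractive dithering improves this by a factor $\sqrt3$. An ideal Euclidean quantizer can be modelled as adding independent Gaussian errors. The table shows the cost of each method for entries in $[-M,M]$ at high accuracy.

| Method | Bits per entry above the minimum |
|---|---|
| Independent rounding | $\log\kappa\approx1.41$ |
| Subtractive dithering | $\log(\kappa/\sqrt3)\approx0.62$ |
| Ideal Euclidean quantizer | $\frac14\log e\approx0.36$ |
| Theorem 3 | $\eta$ |

For unequal grids the gain in error is unbounded. Bounds for independent rounding carry an additional term of order $\max\delta_{ij}\sqrt{\log n}$ [BvH16]. In floating point, rounding to nearest can have relative error of order $u\sqrt n$, and independent rounding of order $u\log^{1/4}n$ [Seg00]. Corollary 1 gives about $2u$.

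Dimension-free bounds were known *offline*, through the solution of the Kadison-Singer problem [MSS15, KLS20], and have recently been made algorithmic [EJ26, JSS26]. Those methods need the whole input in advance, but they keep each entry at a neighboring grid point. ROUND may move an entry further, does not preserve zeros, and needs quadratic working memory.

Several of our ingredients are classical. The recursion in ROUND is the Schur parametrization of a contraction [DKW82, Con96]. Error feedback for quadratic losses appears in [Bab86, FAHA23, OP26], and dithered lattice quantization in [ZF96]. Shannon [Sha59] related tightness of the volume bound to deconvolution. Bercovici and Voiculescu [BV95] discovered that the semicircle law has non-semicircular free summands. Appendix B combines blockwise random coding [HPH19], the sampling method of [LE18], and log-concave integration [AK91, LV06].

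## 4 Analysis

### 4.1 Rounding

The next two lemmas hold however $B_{ij}$ is chosen in step 2. They also hold for any order in which $(i,j)$ follows $(i-1,j)$ and $(i,j-1)$. Write $E=A-B$.

**Lemma 1** *Suppose ROUND reaches position $(i,j)$. It aborts there if and only if the leading $i\times j$ block of $E$ has norm at least $r$.*

PROOF: Consider the symmetric bilinear form with matrix $\begin{pmatrix}rI&E\\E^\top&rI\end{pmatrix}$ in a basis $x_1,\dots,x_m,y_1,\dots,y_n$. Undecided entries of $E$ play no role. The form is positive definite on
$$H_{ij}=\operatorname{span}(x_1,\dots,x_i,y_1,\dots,y_j)$$
exactly when the leading $i\times j$ block has norm less than $r$. By induction it is positive definite on $H=H_{i-1,j-1}$. All current slacks are positive, since the procedure has not aborted.

We maintain the following invariant. Just before position $(i,j)$, there are vectors $\bar x\in x_i+H$ and $\bar y\in y_j+H$, both orthogonal to $H$, with $\langle\bar x,\bar x\rangle=a_i$ and $\langle\bar y,\bar y\rangle=b_j$. Their coefficients on $x_1,\dots,x_m$ are $p_i$ and $q_j$ respectively. When $j=1$ take $\bar x=x_i$, and when $i=1$ take $\bar y=y_j$.

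Since $\bar x\perp H$, and $y_l\perp y_j$ for $l<j$, we have
$$\langle\bar x,\bar y\rangle=\langle\bar x,y_j\rangle=E_{ij}+\sum_{k<i}p_i(k)E_{kj}=\rho_{ij}.$$
Now $H_{ij}$ is the orthogonal sum of $H$ and $\operatorname{span}(\bar x,\bar y)$. So the form is positive definite on $H_{ij}$ if and only if $\rho_{ij}^2<a_ib_j$.

The vector $\bar x-(\rho_{ij}/b_j)\bar y$ lies in $x_i+H_{i-1,j}$, is orthogonal to $H_{i-1,j}$, and has square $a_i-\rho_{ij}^2/b_j$. It therefore serves as $\bar x$ at position $(i,j+1)$. Symmetrically, $\bar y-(\rho_{ij}/a_i)\bar x$ serves as $\bar y$ at $(i+1,j)$. These are the updates in step 4. □

**Lemma 2** *If the residuals produced up to some time, padded with zeros, are $r$-admissible, then ROUND has not aborted by that time. Conversely, the residuals of a completed run are $r$-admissible.*

PROOF: Let $a_{ij}$ and $b_{ij}$ be the slacks of row $i$ and column $j$ just before position $(i,j)$, with $a_{i,n+1}$ and $b_{m+1,j}$ their final values. Then
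$$a_{ij}=r-\sum_{l<j}\rho_{il}^2/b_{il},\qquad b_{ij}=r-\sum_{k<i}\rho_{kj}^2/a_{kj}.$$
The procedure aborts exactly when an update would make a slack non-positive. Given (3), induction shows $a_{ij}\ge\alpha_{ij}>0$ and $b_{ij}\ge\beta_{ij}>0$. For the converse, take $\alpha=a$ and $\beta=b$. □

PROOF OF THEOREM 2: Admissibility is preserved when $r$ increases or any $|\rho_{ij}|$ decreases. Since $|\rho_{ij}|\le\delta_{ij}$, Lemmas 1 and 2 give error less than $r$ whenever $\delta$ is $r$-admissible. For $r=\sigma_1+\sigma_2$, take $\alpha_{ij}=\sigma_2$ and $\beta_{ij}=\sigma_1$ in (3).

For the integer grid, put $\sigma=\sqrt n/2$, $x_i=(i-1)/n$ and $h(x)=1/(1.8-0.8x)$. Take
$$\alpha_{ij}=\sigma\big(1.8-x_jh(x_i)\big),\qquad\beta_{ij}=\alpha_{ji}.$$
Let $J(y)=\int_0^1\frac{dx}{1.8-yh(x)}$. The integrand is non-decreasing in $x$, so $\sum_{l<j}\frac{1}{4\beta_{il}}\le\sigma x_jJ(x_i)$.

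The function $1/J$ is a harmonic mean of positive affine functions, so it is concave on $[0,1]$. Also $J(0)=1/1.8$ and $J(1)=\frac59+\frac{\ln2.8}{2.592}<1$. Hence $J\le h$, and (3) holds with $r=1.8\sigma$.

For part 2, fix an algorithm and $0<r<r^*(\delta)$. An adversary runs steps 1, 3 and 4 on the algorithm's outputs. It chooses each $A_{ij}$ so that $t_{ij}$ is midway between two grid points, which forces $|\rho_{ij}|\ge\delta_{ij}$. If this run completed, Lemma 2 would make $\delta$ $r$-admissible. So it aborts, and Lemma 1 gives $\|E\|\ge r$. □

PROOF OF COROLLARY 1: Put $\sigma=r/2$. We show by induction that all rows and columns of residuals have norm at most $\sigma$. Such an array satisfies (3) with $\alpha_{ij}=\beta_{ij}=\sigma$.

At position $(i,j)$, imagine setting $B_{ij}=t_{ij}$. By Lemma 1 the leading block of $E$ would have norm less than $2\sigma$. Since $t=A-E+\rho$, the vector $(t_{i1},\dots,t_{ij})$ has norm at most $L+3\sigma$. So the actual residuals $(\rho_{i1},\dots,\rho_{ij})$ have norm at most $u(L+3\sigma)=\sigma$. Columns are symmetric. □

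### 4.2 The fast code

PROOF OF THEOREM 3: The lower bounds follow from (1), since the balls of radius $\epsilon$ around the codewords must cover the class of inputs. The cube has volume $(2M)^N$. The $\ell_1$ ball has volume $(2S)^N/N!=((2e+o(1))S/N)^N$.

*Step sizes.* Fix a small $\theta>0$ and put $r_0=\epsilon/(1+2\theta)$. Define
$$u_i=2n-i+1,\qquad k_{ij}=2n-i-j+2,\qquad w_{ij}=r_0\sqrt{\frac{k_{ij}}{u_iu_j}}\le\frac{r_0}{\sqrt n}.$$
We run ROUND with $r=(1+\theta)r_0$, and write its residuals as $\rho_{ij}=w_{ij}\xi_{ij}$.

Take $\alpha_{ij}=r_0k_{ij}/u_i$ and $\beta_{ij}=r_0k_{ij}/u_j$. Then $\alpha_{ij}=r_0-(j-1)r_0/u_i$ and $w_{il}^2/\beta_{il}=r_0/u_i$, and symmetrically for columns. Since $u_i>n$, condition (3) holds provided that, for all $i,j$,
$$\sum_{l\le j}\xi_{il}^2\le j+\theta n,\qquad\sum_{k\le i}\xi_{kj}^2\le i+\theta n.\tag{4}$$

We have $\int_0^1\!\int_0^1\ln(2-x-y)\,dx\,dy=2\ln2-\frac32$ and $\int_0^1\ln(2-x)\,dx=2\ln2-1$. So the geometric mean of the $w_{ij}$ is $(1+o(1))\,e^{1/4}r_0/(2\sqrt n)$.

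*Rounding in blocks.* Rogers [Rog59] showed that $\mathbb R^\ell$ has lattice coverings by Euclidean balls with density $e^{o(\ell)}$. So for some constant $\ell=\ell(\theta)$ there is a lattice $\Lambda\subset\mathbb R^\ell$ with covering radius $\sqrt\ell$ and $(\det\Lambda)^{1/\ell}\ge\sqrt{2\pi e}/(1+\theta)$. After a rotation, $\Lambda=T\mathbb Z^\ell$ with $T$ lower triangular and $T_{ll}>0$.

Process the matrix one antidiagonal at a time. Positions on an antidiagonal have distinct rows and columns, so their targets are all determined by earlier antidiagonals. For each antidiagonal, draw a uniform cyclic shift of $[\ell]$ and a uniform point $v$ of a fundamental cell of $\Lambda$.

Split the numbers $t_{ij}/w_{ij}$ on the antidiagonal into blocks of length $\ell$, padding the last block with zeros. Apply the cyclic shift to each block and replace it by its nearest point in $\Lambda+v$. Undoing the shift and the scaling gives the values $B_{ij}$.

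Given the past and the shift, the error of a block is uniform in the Voronoi cell of $\Lambda$, so its squared norm is at most $\ell$. Thus $\xi_{ij}^2\le\ell$, and averaging over the shift shows that $\xi_{ij}^2$ has conditional mean at most 1. (After an abort, set the remaining $\xi_{ij}$ to zero.)

A row or column meets each antidiagonal at most once. By the Azuma-Hoeffding inequality, (4) fails with probability at most $2n^2e^{-2\theta^2n/\ell^2}$. We repeat until a run completes.

Then we round the coordinates of each $v$ to precision $\theta/n$, keeping the chosen elements of $\Lambda$. This moves $B$ by at most $\theta r_0$ in norm. From now on $B$ is the moved matrix, and $E=A-B$ satisfies $\|E\|\le\epsilon$.

*Counting bits.* The shifts, the points $v$ and the padding coordinates take $O_\theta(n\log n)$ bits.

Next we store the numbers $g_{ij}=\lfloor|E_{ij}|/(\theta M)\rfloor$. Since $\sum|E_{ij}|\le n\|E\|_F\le n^{3/2}\epsilon$, we have $\sum g_{ij}\le\theta N$ when $C\ge\theta^{-2}$. List each position $g_{ij}$ times and write the gaps between consecutive positions in a prefix code. This takes $O(\theta N\log\frac1\theta)$ bits.

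The decoder now knows that $|B_{ij}|\le M(1+\theta+\theta g_{ij})$. Suppose $B_{ij}$ is coordinate $l$ of its shifted block. Given the earlier coordinates of that block, it lies in a known arithmetic progression of step $d_{ij}=w_{ij}T_{ll}$. For large $C$ we have $d_{ij}\le\theta M$, so the number of possible values is at most
$$2M(1+2\theta+\theta g_{ij})/d_{ij}.$$
We pack the choices on each antidiagonal into one mixed-radix integer. The geometric mean of the $d_{ij}$ is at least
$$(1-o(1))\cdot\frac{e^{1/4}r_0}{2\sqrt n}\cdot\frac{\sqrt{2\pi e}}{1+\theta}=(1-O(\theta))\frac{\kappa\epsilon}{\sqrt n}.$$
The total is at most $\log\frac{2M\sqrt n}{\kappa\epsilon}+O(\theta\log\frac1\theta)$ bits per entry, which proves the claim for the cube.

*The $\ell_1$ ball.* Let $M_0=C_0\epsilon/\sqrt n$, where $C_0$ is the constant just obtained for $\eta/2$. Write $A=2M_0Z+A'$, with $Z$ integral and $|A'_{ij}|\le M_0$. Then $\sum|Z_{ij}|\le F:=\lfloor S/(2M_0)+N/2\rfloor$.

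The signs and magnitudes of $Z$ range over at most
$$2^N\binom{F+N}{N}\le\Big(\frac{eS}{M_0N}+3e\Big)^N$$
possibilities, which can be indexed in polynomial time. Encode $A'$ as above. Adding the two costs gives the claim once $S/(M_0N)$ is large enough. □

### 4.3 The Gaussian limit

The following lemma is the source of the threshold. It is proved in Appendix A.

**Lemma 3** *A compactly supported probability measure $\nu$ with $\nu\boxplus\mathrm{arc}_D=\mathrm{sc}$ exists if and only if $D\le\sqrt3-1$. In that case $\nu$ is symmetric. Moreover, there are an interval $[-\gamma,\gamma]$ containing its support and an even, convex, Lipschitz function $V$ of linear growth such that*
$$V(x)\ge2\int\ln|x-y|\,d\nu(y),\qquad\text{with equality for }|x|\le\gamma.$$

For $D\le\sqrt3-1$, we draw codewords from the distribution $Q$ on $\mathbb R^{n\times n}$ with density proportional to $e^{-f}$, where $f(B)=n\sum_iV(s_i(B))$. The function $f$ is convex, because it equals $\frac n2\operatorname{tr}V\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$.

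**Lemma 4** *Let $D\le\sqrt3-1$. If $W(\mu_X,\mathrm{sc})=o(1)$, then $Q(X+DK)\ge2^{-(R_0(D)+o(1))N}$.*

PROOF: Let $Q_0$ be $Q$ conditioned on $\|B\|\le\gamma$. The singular values under $Q$ and $Q_0$ have the densities in Fact 4, with $I=\mathbb R$ and $I=[-\gamma,\gamma]$ respectively. By Lemma 3, $\nu$ is the minimizer in both cases. Hence $Q\ge e^{-o(N)}Q_0$, and $\mu_B\to\nu$ for $B\sim Q_0$.

Let $U$ be uniform in $K$ and independent of $B\sim Q_0$. The matrix $B+DU$ has bounded norm, and $\mu_{B+DU}\to\mathrm{sc}$ by Facts 2 and 3. So for some $\theta_n\to0$, it lies with probability at least $1/2$ in
$$\mathcal T=\{Y:\ W(\mu_Y,\mathrm{sc})\le\theta_n,\ \|Y\|_F^2\le(1+\theta_n)n\}.$$
Its density at $Y$ is $Q_0(Y+DK)/\operatorname{Vol}(DK)$. Therefore some $Y\in\mathcal T$ satisfies
$$Q_0(Y+DK)\ge\frac{\operatorname{Vol}(DK)}{2\operatorname{Vol}(\mathcal T)}\ge2^{-(R_0(D)+o(1))N}.$$

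By orthogonal invariance we may give $Y$ the singular vectors of $X$. Then $\|X-Y\|_*=nW(\mu_X,\mu_Y)=o(n)$. By (2), and since $V$ is Lipschitz, translation by $X-Y$ changes $f$ by $o(N)$ everywhere. So $Q(X+DK)\ge e^{-o(N)}Q(Y+DK)$. □

A random codebook drawn from $Q$ already attains the rate $R_0(D)$. The next lemma, proved in Appendix B, avoids searching through it.

**Lemma 5** *Fix $R,D,\eta>0$. Let $Q$ have density proportional to $e^{-f}$ on $[-N,N]^{n\times n}$, where $f$ is convex, polynomial-time computable, and has polynomially bounded Lipschitz constant. There are a polynomial-time encoder and decoder, sharing random bits, with the following property. Given any $X$ with $Q(X+DK)\ge2^{-RN}$, with probability $1-o(1)$ they use at most $(R+\eta)N$ bits and produce $B$ with $\|X-B\|\le D+\eta$.*

PROOF OF THEOREM 1: Put $X=A/\sqrt n$. If $\|X\|_F\le2\sqrt n$ and $n$ is large, then $X+DK$ lies in the cube of Lemma 5. Conditioning on the cube only increases its probability.

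Part 2 now follows from Fact 1 and Lemmas 4 and 5, applied with a slightly smaller $D$. Fixing the shared bits gives $R(D)\le R_0(D)$ for $D\le\sqrt3-1$.

For part 3, let $Q$ instead have independent Gaussian entries of variance $s^2=(1+D^2/2)/n$. By Fact 2, $\mathbb E\|X+DU\|_F^2\le Ns^2$. Jensen's inequality gives
$$Q(X+DK)\ge\operatorname{Vol}(DK)\,(2\pi es^2)^{-N/2}.$$
The claim follows from (1) and Lemma 5 in the same way.

For the lower bounds in part 1, let $A$ be Gaussian and fix a small $\theta>0$. With probability $1-o(1)$, the matrix $X$ lies in
$$\mathcal G=\{Y:\ \|Y\|\le3,\ \|Y\|_F^2\ge(1-\theta)n,\ W(\mu_Y,\mathrm{sc})\le\theta\}.$$
On $\mathcal G$, the density of $X$ is at most $(n/2\pi)^{N/2}e^{-(1-\theta)N/2}$. So for every codeword $B$,
$$\Pr[X\in\mathcal G\cap(B+DK)]\le2^{-(R_0(D)-\theta-o(1))N}\,\Pr[B+DU\in\mathcal G].\tag{5}$$
A union bound over the codewords gives $R(D)\ge R_0(D)$.

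Now let $D>\sqrt3-1$. Only codewords with $\|B\|\le3+D$ contribute to (5). The measures $\nu\boxplus\mathrm{arc}_D$, with $\nu$ supported in $[-3-D,3+D]$, form a compact set. By Lemma 3 its distance from $\mathrm{sc}$ is some $3\lambda>0$.

For large $n$, the median of $W(\mu_{B+DU},\mathrm{sc})$ is at least $2\lambda$ for all such $B$. Otherwise, a subsequence along which $\mu_B$ converges would contradict Fact 3. By (2), this function of $U$ is $(D/\sqrt n)$-Lipschitz. So for $\theta<\lambda$, Fact 2 gives
$$\Pr[B+DU\in\mathcal G]\le2e^{-c\lambda^2N/D^2}.$$
Substituting in (5) and letting $\theta\to0$ gives $R(D)>R_0(D)$. □

## 5 Conclusions

We found the exact cost of storing a Gaussian matrix in spectral norm at all rates above 1.09 bits per entry, and showed that it is attainable in polynomial time. For arbitrary matrices, error feedback gives the optimal deterministic online rounding rule and a fast code that is optimal at high accuracy.

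We have not determined $R(D)$ for $\sqrt3-1<D<2$. We also do not know whether the extra term in part 3 of Theorem 1 is needed for small $D$, or whether ROUND can be run in nearly linear time.

## A Deconvolution

PROOF OF LEMMA 3: The equation $\nu\boxplus\mathrm{arc}_D=\mathrm{sc}$ says that
$$G_\nu^{-1}(w)=w+\frac{2-\sqrt{1+D^2w^2}}{w}.$$
To remove the square root, put
$$w(\zeta)=\frac{2\zeta}{D(1-\zeta^2)},\qquad z(\zeta)=\frac{D}{2\zeta}-\frac{3D\zeta}{2}+w(\zeta).$$
Then the equation becomes
$$G_\nu(z(\zeta))=w(\zeta)\quad\text{for all small }\zeta\ne0.\tag{6}$$
Let $\phi(y)=\frac{4y}{(1+y)(1+3y)}$ for $y>0$. This function increases up to $y=1/\sqrt3$, where it attains its maximum $4-2\sqrt3=(\sqrt3-1)^2$.

*The case $D>\sqrt3-1$.* For every $s>0$, the point
$$z(-is)=i\,\frac{1+3s^2}{2Ds}\,\big(D^2-\phi(s^2)\big)$$
lies in the upper half-plane. If $\nu$ existed, (6) would extend analytically to all $\zeta=-is$. As $s\to\infty$ we have $z\to\infty$ and $zw\to3$. This contradicts $zG_\nu(z)\to1$.

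*The case $D\le\sqrt3-1$.* Write $y=|\zeta|^2$. We use the identities
$$w(\zeta)=\frac{2(\zeta-y\bar\zeta)}{D|1-\zeta^2|^2},\qquad|1-\zeta^2|^2=(1+y)^2-4(\operatorname{Re}\zeta)^2.$$
They show that $z(\zeta)$ is real whenever $|1-\zeta^2|^2=(1+y)^2\phi(y)/D^2$. This condition is equivalent to
$$\cos^2(\arg\zeta)=\frac{(1+y)^2}{4y}\Big(1-\frac{\phi(y)}{D^2}\Big).\tag{7}$$

Let $y_1\le1/\sqrt3$ solve $\phi(y_1)=D^2$. On $(0,y_1]$, the right side of (7) decreases strictly from $\infty$ to 0. So (7) selects one $y\in(0,y_1]$ in each direction. It defines a closed curve around 0, symmetric in both axes and inside the unit disc.

On the part of the curve with $\operatorname{Re}\zeta\ge0$, the same identities give
$$z=\tfrac12\sqrt{D^2-\phi(y)}\,\Big(\frac1y-3y\Big),\qquad\operatorname{Re}w=\tfrac14\sqrt{D^2-\phi(y)}\,\Big(\frac1y+2-3y\Big).$$
Both expressions decrease strictly in $y$ and vanish at $y_1$. By symmetry, $z$ maps the lower half of the curve bijectively onto an interval $[-\gamma,\gamma]$, and $\operatorname{Re}w$ increases with $z$ along it.

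Inside the curve, the only pole of $z$ is a simple one at 0. By the argument principle, $z$ takes each value outside $[-\gamma,\gamma]$ exactly once there. The inverse $\zeta(z)$ is analytic and odd, commutes with conjugation, and is asymptotic to $D/(2z)$. It is non-real when $z$ is non-real, so it maps the upper half-plane into the lower one.

Put $G(z)=w(\zeta(z))$. Since $\operatorname{Im}w$ has the sign of $\operatorname{Im}\zeta$, the function $G$ also maps the upper half-plane into the lower one. It is real on $\mathbb R\setminus[-\gamma,\gamma]$, and $zG(z)\to1$ at infinity. By the Nevanlinna representation, $G=G_\nu$ for a probability measure $\nu$ on $[-\gamma,\gamma]$. This measure is symmetric because $G$ is odd, and it satisfies (6).

Finally, $G$ extends continuously from above to the real line. So the potential $2\int\ln|x-x'|\,d\nu(x')$ has derivative $2\operatorname{Re}G(x+i0)$. We have seen that this derivative increases on $[-\gamma,\gamma]$. For $x>\gamma$ it satisfies $0<2G(x)\le2G(\gamma)$. Let $V$ equal the potential on $[-\gamma,\gamma]$ and follow its tangent lines outside. This $V$ has all the stated properties. □

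The parametrization above gives $V'$ by bisection, and then $V$ by quadrature. In the algorithm we use an even, convex, piecewise linear approximation to $V$, with error at most $n^{-2}$ on the polynomially bounded range of singular values that occur. This changes the density of $Q$ by only a constant factor.

## B Efficient Random Coding

PROOF OF LEMMA 5: Let $P$ have density proportional to $e^{-f-g}$ on the cube, where
$$g(B)=n^3\max\{0,\|X-B\|-D\}.$$
Since $g$ vanishes on $X+DK$, we have $dP/dQ\le2^{RN}e^{-g}$. Thus a sample from $P$ is within $D+\eta/2$ of $X$ with probability $1-o(1)$.

*Discretization.* Divide the cube into cells of side $1/N$. Moving within a cell changes a matrix by at most $1/n$ in norm, so it suffices to transmit a cell. Group its $N$ coordinates into blocks of a constant length $\ell$ (the last may be shorter). Each block has at most $(2N^2)^\ell$ possible values.

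The conditional probability of a block value, given the earlier blocks, is a ratio of two log-concave integrals over boxes. Such an integral can be estimated within a factor $1\pm N^{-2}$, with failure probability $2^{-N^2}$, in polynomial time [AK91, LV06]. There are only $2^{O(N\log N)}$ boxes. So with probability $1-o(1)$, a single shared random string gives good estimates for all of them. Fix such a string.

The normalized estimates define distributions $\hat P$ and $\hat Q$ on cells, within a factor $1+O(1/N)$ of $P$ and $Q$. In particular $\mathrm{KL}(\hat P\|\hat Q)\le RN+1$, measured in bits. Both parties can compute the conditionals of $\hat Q$, and the encoder can compute those of $\hat P$.

*Sending one block.* Let $p$ and $q$ be the two conditionals for the next block. The parties share independent exponential variables $T_y$ of mean 1, one for each block value $y$. The encoder chooses the $y^*$ that minimizes $T_y/p(y)$, so $y^*\sim p$. It sends the rank $k$ of $y^*$ in the increasing order of $T_y/q(y)$. The decoder can compute this order, and so recovers $y^*$.

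The minimum $\tau=T_{y^*}/p(y^*)$ is exponential with mean 1 and independent of $y^*$. Given $y^*$ and $\tau$, each other $T_y$ equals $\tau p(y)$ plus a fresh exponential variable. So $y$ precedes $y^*$ with probability at most $\tau q(y)p(y^*)/q(y^*)$. Hence $\mathbb E[k\mid y^*]\le1+p(y^*)/q(y^*)$. Two applications of Jensen's inequality give
$$\mathbb E\log k\le\mathrm{KL}(p\|q)+\sum_yp(y)\log\Big(1+\frac{q(y)}{p(y)}\Big)\le\mathrm{KL}(p\|q)+1.$$

*Total length.* Send each rank in a prefix code of length $\log k+2\log(1+\log k)+O(1)$. By the chain rule and concavity, the expected total length is at most
$$RN+O\Big(\frac N\ell\log(2+R\ell)\Big).$$
This is at most $(R+\eta/3)N$ for a large constant $\ell$.

By Markov's inequality, with probability bounded away from zero the message has at most $(R+2\eta/3)N$ bits and the center of the cell is within $D+\eta$ of $X$. The encoder makes $n$ trials with fresh exponential variables. It sends the index and the message of the first trial that meets both conditions. □
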